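# Quantum speedups for spectral sketching and effective resistances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers and de Wolf gave a quantum algorithm that finds an $\varepsilon$-spectral sparsifier of a weighted graph in time $\widetilde O(\sqrt{mn}/\varepsilon)$. With the same time and sparsity, we construct an $\varepsilon$-spectral sparsifier whose error on each fixed vector is only $\varepsilon^2$ with high probability. On any fixed set of $n^k$ vectors the error is $\sqrt k\,\varepsilon^2$, and this tradeoff is optimal up to polylogarithmic factors. In particular, a sparsifier preserving all effective resistances within $1\pm\delta$ takes time $\widetilde O(\sqrt{mn/\delta})$ instead of $\widetilde O(\sqrt{mn}/\delta)$. For polynomially bounded weights, given by an adjacency matrix or by sorted adjacency arrays, we also determine up to polylogarithmic factors the quantum query complexity of estimating any given number of effective resistances.

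## 1 Introduction

A dense graph can often be replaced by a sparse one before any computation starts. Let $G$ be a weighted graph with $n$ vertices, $m$ edges and Laplacian $L_G$. A reweighted subgraph $H$ is an *$\varepsilon$-spectral sparsifier* of $G$ if

$$x^TL_Hx=(1\pm\varepsilon)\,x^TL_Gx\qquad\text{for all }x\in\mathbb R^n .$$

Sparsifiers with $\widetilde O(n/\varepsilon^2)$ edges can be found classically in time $\widetilde O(m)$ [ST11, SS11]. The main theorem of Apers, Lee and de Wolf [ALdW], proved in [AdW19], finds them quantumly in time $\widetilde O(\sqrt{mn}/\varepsilon)$. For this guarantee the runtime is optimal up to polylogarithmic factors.

Many applications use the guarantee on relatively few vectors, although the algorithm does not know which ones. Examples are the indicator vectors of near-minimum cuts, and the $\binom n2$ electrical potentials that determine the effective resistances. This motivates *spectral sketches*, introduced by Andoni, Chen, Krauthgamer, Qin, Woodruff and Zhang [ACK+16], which preserve each fixed vector with high probability. Jambulapati and Sidford [JS18] showed that accuracy $\delta$ then needs size only $\widetilde O(n/\delta)$. Chu, Gao, Peng, Sachdeva, Sawlani and Wang [CGP+18] showed that the sketch can be a graph. Jambulapati, Sachdeva, Sidford, Tian and Zhao [JSS+24] construct, in time $\widetilde O(m)$ for polynomially bounded weights, a graph that is both an $\varepsilon$-sparsifier and an $\varepsilon^2$-sketch. For unweighted graphs and a given set of vectors, Lau, Wang and Zhou [LWZ24] obtain a size that grows with the square root of the logarithm of the number of vectors.

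These constructions read the whole graph. Quantum sparsification has been extended to hypergraphs [LGJY25], triangle cuts [JP26] and other input formats [LRL26], but those bounds keep the factor $1/\varepsilon$ for accuracy $\varepsilon$. Quantum speedups for spectral sketching, and a tight bound for effective resistances, were both left open in [AdW19, Section 1.5]. We address the first question in Section 2 and the second in Section 3. The proofs follow in Sections 4–6.

## 2 Quantum speedup for spectral sketching

We use the model of [AdW19]. Graphs have nonnegative weights, no parallel edges, and $m\ge n$. In the adjacency array model we may query the length $m_u$ of the array of a vertex $u$, or its $j$-th entry, which is a neighbor and a weight. The adjacency matrix model is the case where every pair is listed, possibly with weight zero. Time counts gates, queries and QRAM operations, and arithmetic on weights costs $\widetilde O(1)$. "With high probability" means with probability $1-\widetilde O(1/n)$; padding with isolated vertices makes this $1-O(1/n)$. We write $L^+$ for the pseudoinverse of $L$.

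**Theorem 1.** *Let $G$ be a weighted graph with $n$ vertices and $m$ edges, and let $0<\varepsilon<1$. There is a quantum algorithm that outputs an explicit reweighted subgraph $H$ with $\widetilde O(n/\varepsilon^2)$ edges and the following property. Fix any sets $\mathcal X_1,\mathcal X_2,\ldots\subset\mathbb R^n$ with $|\mathcal X_k|\le n^k$. They may depend on $G$ and are not given to the algorithm. With high probability, $H$ is an $\varepsilon$-spectral sparsifier of $G$, and for all $k\geq1$ and $x\in\mathcal X_k$,*

$$x^TL_Hx=(1\pm\sqrt k\,\varepsilon^2)\,x^TL_Gx,\tag{1}$$

$$x^TL_H^+x=(1\pm\sqrt k\,\varepsilon^2)\,x^TL_G^+x.\tag{2}$$

*The time is $\widetilde O(\sqrt{mn}/\varepsilon)$ with adjacency arrays and $\widetilde O(n^{3/2}/\varepsilon)$ with an adjacency matrix.*

Without (1) and (2) this is Theorem 1 of [ALdW]. With them, accuracy $\delta$ on polynomially many unknown vectors costs $\widetilde O(\sqrt{mn/\delta})$ rather than $\widetilde O(\sqrt{mn}/\delta)$. The runtime thus stays sublinear down to $\delta\approx n/m$ instead of $\delta\approx\sqrt{n/m}$. Relative to classical sketches, the contribution is the runtime and not the number of edges.

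A sharper analysis of the earlier algorithm would not give (1). That algorithm samples edges independently, and in a complete graph this already distorts the degrees by about $\varepsilon$. Our blueprint is the principle of [ACK+16, JS18] that sampling inside an expander is much more accurate once the degrees are right. We cannot afford exact degrees. However, the summation algorithm of van Apeldoorn, Gribling and Nieuwboer [vAGN24] gives all degrees within $1\pm\varepsilon^2$ in total time $\widetilde O(\sqrt{mn}/\varepsilon)$. We show that a single diagonal rescaling of an independent sample, using these estimates, is enough. (Cohen et al. [CKP+17] also repair degrees after sampling, but do so by adding edges.) Since the algorithm sees only a small part of $G$, we construct the required decomposition of $G$ implicitly.

The dependence on the accuracy and on the number of vectors is optimal.

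**Theorem 2.** *Let $48n\le m\le\binom n2$, let $\delta\le1/112$, and let $k\ge1$ be an integer. Suppose a quantum algorithm, given a weighted graph $G$ with $n$ vertices and at most $m$ edges, outputs a weighted graph $H$. Suppose that for each set of at most $3^k$ vectors, with probability at least $2/3$ all of them satisfy $x^TL_Hx=(1\pm\delta)x^TL_Gx$. Then the algorithm makes*

$$\Omega\Big(\min\big\{m,\ \sqrt{mn}/\delta,\ k^{1/4}\sqrt{mn/\delta}\big\}\Big)$$

*queries, even if it has both array and matrix access.*

This is matched, up to polylogarithmic factors, by reading the graph or by Theorem 1 with $\varepsilon=\max\{\delta,\sqrt\delta/k^{1/4}\}$.

Suitable choices of the sets $\mathcal X_k$ give guarantees for all terminal sets and all cuts at once. Write $\chi_u$ for the indicator vector of $u$. The effective resistance between two vertices of the same component is $R_{uv}=(\chi_u-\chi_v)^TL_G^+(\chi_u-\chi_v)$. Let $\mathrm{Sc}(G,T)$ be the Schur complement of $L_G$ onto a vertex set $T$.

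**Theorem 3.** *In quantum time $\widetilde O(\sqrt{mn/\delta})$ we can find, with high probability, a reweighted subgraph with $\widetilde O(n/\delta)$ edges that preserves all effective resistances within $1\pm\delta$. More generally, for connected $G$ we may require in Theorem 1 that with high probability:*

1. *for every vertex set $T$, the quadratic form of $\mathrm{Sc}(H,T)$ is within $1\pm\varepsilon^2\sqrt{|T|}$ of that of $\mathrm{Sc}(G,T)$;*
2. *for every $\alpha\ge1$, every cut of weight at most $\alpha$ times the minimum is preserved within $1\pm\varepsilon^2\sqrt\alpha$.*

## 3 Quantum query complexity of effective resistances

Theorem 3 serves all pairs of vertices together. If only a few specified pairs matter, fewer queries suffice.

**Theorem 4.** *Let $48n\le m\le\binom n2$ and $\delta\le1/112$. Consider graphs with $n$ vertices, at most $m$ edges, and nonzero weights in $[1,n^c]$ for a fixed $c\ge20$, given by adjacency arrays sorted by neighbor. The bounded-error quantum query complexity of estimating $q\geq1$ specified effective resistances, all within $1\pm\delta$, is*

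$$\widetilde\Theta\Big(\min\Big\{m,\ \sqrt{mn}+\sqrt{m\min\{q,n\}/\delta}\Big\}\Big).$$

*The same holds in the adjacency matrix model with $m=\binom n2$.*

For example, in the matrix model a single resistance takes $\widetilde\Theta(n^{3/2})$ queries for every accuracy between a small constant and $1/n$. The lower bound also applies to unsorted arrays, so the runtime in Theorem 3 is optimal up to polylogarithmic factors. For $q<n$ our upper bound concerns queries only, and we do not prove it for unsorted arrays.

The earlier worst-case bound was $\widetilde O(\sqrt{mn}/\delta)$, even for $q=1$ [AdW19]. Algorithms based on span programs [IJ19] and quantum walks [Pid19, AP22, ARZ26] have costs that depend on the instance and grow at least as $1/\delta$. Our algorithm uses the decomposition behind Theorem 1 to block-encode a well-conditioned version of $L_G$. As in Hamoudi's state preparation algorithm [Ham22], we first learn the largest weights, which makes each later call cheaper.

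## 4 Quantum sparsification algorithm

Throughout, "degree" means weighted degree, and we may assume that $n$ is large. If $\varepsilon<\sqrt{n/m}$ we read $G$ and output it, so assume $\varepsilon^2\ge n/m\ge1/n$. Until Section 4.5, all nonzero weights lie in $[1,n^{O(1)}]$.

### 4.1 Tools

We use four known subroutines.

**(T1) Rough sparsifier.** In time $\widetilde O(\sqrt{mn})$ we can find, with high probability, a reweighted subgraph $\widetilde G$ with $\widetilde O(n)$ edges, half-integer weights, and $L_G\preceq L_{\widetilde G}\preceq2L_G$. To do so, run [AdW19, Theorem 1] with accuracy $1/5$, multiply by $5/4$, and round the weights up.

**(T2) Search and sampling** [AdW19, Claims 1 and 2]. Let $p_1,\dots,p_M$ be probabilities, each computable in time $\widetilde O(1)$, with sum at most $t$, where $t\ge1$. In time $\widetilde O(\sqrt{Mt})$ we can list a random set that contains each $j$ independently with probability $p_j$, up to statistical error $n^{-10}$.

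**(T3) Summation** [vAGN24, Theorem 1.2]. A sum of $M$ numbers in $[0,1]$ can be estimated within $1\pm\eta$ in time $\widetilde O(\sqrt{M/\eta})$, with failure probability $n^{-10}$.

**(T4) Expander decomposition** [SW19, Theorems 1.2 and 4.1]. Given $\widetilde G$ as in (T1), a classical algorithm partitions its vertices into clusters in time $\widetilde O(n)$. With high probability, the edges between clusters carry at most $1/8$ of the total weight, and each cluster has conductance at least $\phi=1/\mathrm{polylog}(n)$. Volumes are measured by the degrees $d_u$ in all of $\widetilde G$.

For such a partition, let $Cx$ be obtained from $x$ by subtracting its $d$-weighted mean on each cluster of positive volume. Put $D=\mathrm{diag}(d)$. Cheeger's inequality, summed over the clusters, gives

$$C^TDC\preceq(2/\phi^2)\,L_{\widetilde G}.\tag{3}$$

We also use Bernstein's inequality. A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has magnitude $O(\sigma\sqrt t+bt)$ except with probability $2e^{-t}$. The same holds for symmetric $n\times n$ matrices $X_j$ in operator norm, with $\sigma^2=\|\sum_j\mathbb EX_j^2\|$ and failure probability $2ne^{-t}$ [Tro12].

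### 4.2 An implicit decomposition

Put $\lambda=10\ln n$. Let $s$ be at least a sufficiently large constant times $\lambda$.

**Lemma 5.** *In time $\widetilde O(\sqrt{mns})$ we can, with high probability, partition the positive-weight edges of $G$ into graphs $F_0,F_1,\dots,F_r$. The graph $F_0$ is listed explicitly and has at most $rns$ edges. The part containing a given edge is computable in time $\widetilde O(1)$. For each $F=F_i$ with $i\ge1$ we also obtain a vertex set $K$, a nonnegative diagonal matrix $D=\mathrm{diag}(d)$ that is positive on $K$, and a linear map $C$, such that:*

- **(D1)** *every edge $uv$ of $F$ has $u,v\in K$ and $w_{uv}\le\min\{d_u,d_v\}/s$;*
- **(D2)** *the degree $\ell_u$ in $F$ of each $u\in K$ satisfies $d_u/48\le\ell_u\le d_u$;*
- **(D3)** *$(Cx)_u-(Cx)_v=x_u-x_v$ for all $x$ and all edges $uv$ of $F$, and $C^TDC\preceq\kappa L_G$.*

*Here $r=O(\log n)$ and $\kappa=\mathrm{polylog}(n)$ do not depend on $s$.*

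*Proof.* Start with $G_1=G$. Round $i$ processes the graph $G_i$ of unassigned edges as follows.

1. Apply (T1) to $G_i$ and (T4) to the result $\widetilde G_i$. This defines the clusters, $d$ and $C$. Note that $d_u$ is at least the degree of $u$ in $G_i$.
2. Find all edges $uv$ of $G_i$ with $w_{uv}>\min\{d_u,d_v\}/s$ and put them in $F_0$. Call each other edge of $G_i$ a *candidate* if its endpoints share a cluster.
3. For every vertex $u$, sample a set $S_u$. For each candidate $uv$ it contains $v$ with probability $sw_{uv}/d_u$. These choices are independent over ordered pairs $(u,v)$.
4. Start with $K=\{u:d_u>0\}$. While some $u\in K$ has $|S_u\cap K|<s/24$, remove the first such vertex in a fixed order.
5. Let $F_i$ consist of the candidates with both endpoints in $K$. The edges still unassigned form $G_{i+1}$.

Step 5 is implicit. We store $d$, the cluster labels and $K$ for every round. These tables determine the part of an edge from its endpoints and weight. We access $G_i$ through the arrays of $G$, reporting weight zero for assigned edges.

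Each vertex $u$ has fewer than $s$ edges in $G_i$ of weight above $d_u/s$, so step 2 finds at most $ns$ edges. The probabilities in step 3 sum to at most $ns$. Both steps therefore take time $\widetilde O(\sqrt{mns})$ by (T2). Step 4 takes time nearly linear in $n+\sum_u|S_u|$. Property (D1) holds by construction. Property (D3) follows from (3) and $L_{\widetilde G_i}\preceq2L_{G_i}\preceq2L_G$, with $\kappa=4/\phi^2$.

For a vertex set $U$, let $w(u,U)$ be the weight of the candidates from $u$ to $U$. We claim that with high probability, every set $U$ that occurs as $K$ during step 4 satisfies

$$\Big|\,|S_u\cap U|-s\,w(u,U)/d_u\Big|\le s/48\qquad\text{for all }u\in U.\tag{4}$$

Fix $u$ and consider the variant of step 4 in which $u$ is never eligible for removal. It passes through at most $n$ sets, and these are independent of $S_u$. By Bernstein's inequality, each violates the inequality for $u$ with probability at most $2e^{-\Omega(s)}\le n^{-10}$. The real process agrees with the variant until it removes $u$. A union bound over $u$ and these sets proves the claim.

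By (4), a surviving vertex has $w(u,K)\ge d_u/48$, which gives (D2). Also by (4), a removed vertex has $w(u,K)\le d_u/16$ at the moment of its removal.

Write $w(G_i)$ for the total weight of $G_i$, so that $\sum_ud_u\le4w(G_i)$. Charge each candidate outside $F_i$ to its first removed endpoint. These candidates then weigh at most $\sum_ud_u/16\le w(G_i)/4$. Every cut weighs at least as much in $\widetilde G_i$ as in $G_i$. Hence the edges of $G_i$ between clusters weigh at most $w(\widetilde G_i)/8\le w(G_i)/4$. So $w(G_{i+1})\le w(G_i)/2$, and no edge remains after $O(\log n)$ rounds. ∎

### 4.3 Sampling and rescaling

Fix one part $F$ satisfying (D1) and (D2), and put $\omega_{uv}=\min\{d_u,d_v\}/s$. We sparsify $F$ in three steps.

1. For each $u\in K$, obtain an estimate $\tilde\ell_u=(1\pm1/s)\ell_u$.
2. Independently for each edge $e$, set $\hat w_e=\omega_e$ with probability $w_e/\omega_e$, and $\hat w_e=0$ otherwise. Let $\hat\ell_u$ be the resulting degrees.
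3. Put $\rho_u=\tilde\ell_u/\hat\ell_u$, and let $F'$ have weights $\rho_u\rho_v\hat w_{uv}$.

**Lemma 6.** *Let $\gamma=\sqrt{\lambda/s}$, and fix sets $\mathcal Y_k\subset\mathbb R^n$ with $|\mathcal Y_k|\le n^k$. With probability $1-O(n^{-9})$,*

$$|x^T(L_{F'}-L_F)x|\le O(\gamma)\,x^TDx\qquad\text{for all }x,$$

$$|x^T(L_{F'}-L_F)x|\le O(\sqrt k\,\gamma^2)\,x^TDx\qquad\text{for all }k\text{ and }x\in\mathcal Y_k .$$

*Proof.* We restrict all vectors and matrices to $K$. The variables $\xi_e=\hat w_e-w_e$ are independent and centered, with $|\xi_e|\le\omega_e$ and $\mathbb E\xi_e^2\le w_e\omega_e$. Let

$$y_u=\frac{\hat\ell_u-\ell_u}{\ell_u}=\frac1{\ell_u}\sum_v\xi_{uv}.$$

For a fixed vector $c$ we have $c^Ty=\sum_{uv}\xi_{uv}(c_u/\ell_u+c_v/\ell_v)$. By (D2), each term is at most $96\|c\|_\infty/s$ in magnitude. The total variance is at most $2\sum_uc_u^2d_u/(s\ell_u)\le96\|c\|_2^2/s$. Thus, except with probability $2e^{-t}$,

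$$|c^Ty|=O\big(\|c\|_2\sqrt{t/s}+\|c\|_\infty t/s\big).\tag{5}$$

This remains true if a fixed set of edges is omitted from the sum. Taking $c=\chi_u$ and $t=\lambda$ for every $u$ gives $\|y\|_\infty=O(\gamma)\le1/2$. In particular $\rho$ is well defined, and

$$\rho_u=\frac{1\pm1/s}{1+y_u}=1-y_u+O(\gamma^2).\tag{6}$$

*The degrees of $F'$.* Fix $u$ and put $c_v=\hat w_{uv}/\hat\ell_u$, so that $\sum_vc_v=1$. The degree of $u$ in $F'$ is

$$\ell'_u=\tilde\ell_u\sum_vc_v\rho_v=\tilde\ell_u\big(1-c^Ty+O(\gamma^2)\big).$$

Condition on any outcome of the edges at $u$ for which $|y_u|\le1/2$. This fixes $c$, and $\|c\|_2^2\le\|c\|_\infty\le96/s$. The edges at $u$ contribute $\sum_vc_v\xi_{uv}/\ell_v$ to $c^Ty$, which is at most $48/s$ in magnitude. The other edges are still independent, and by (5) with $t=\lambda$ they contribute $O(\sqrt\lambda/s+\lambda/s^2)$. A union bound over $u$ gives

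$$\ell'_u=(1\pm O(\gamma^2))\,\ell_u\qquad\text{for all }u\in K.\tag{7}$$

*The off-diagonal entries.* Let $A$ and $\hat A$ be the adjacency matrices with weights $w$ and $\hat w$. Put

$$N=D^{-1/2}AD^{-1/2},\qquad E=D^{-1/2}(\hat A-A)D^{-1/2},\qquad Y=\mathrm{diag}(y).$$

Since $\ell_u\le d_u$, we have $\|N\|\le1$. The matrix $E$ is a sum of independent centered matrices, one for each edge, of norm at most $1/s$. The sum of their expected squares is diagonal, with $u$-th entry at most $\sum_vw_{uv}\omega_{uv}/(d_ud_v)\le1/s$. Hence $\|E\|=O(\gamma)$ except with probability $2ne^{-\lambda}$.

In the same normalization, the adjacency matrix of $F'$ is $\mathrm{diag}(\rho)(N+E)\,\mathrm{diag}(\rho)$. Expanding it with (6), and using (7) for the diagonal, we obtain

$$\big\|D^{-1/2}(L_{F'}-L_F)D^{-1/2}-(YN+NY-E)\big\|=O(\gamma^2).\tag{8}$$

This proves the first claim. When $k\lambda>s$ it also proves the second, because then $\sqrt k\gamma^2>\gamma$.

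*A fixed vector.* Let $t=k\lambda\le s$ and fix a unit vector $z$. In the sum

$$z^TEz=\sum_{uv}\frac{2\xi_{uv}z_uz_v}{\sqrt{d_ud_v}},$$

the term for $uv$ ranges over an interval of length at most $2|z_uz_v|/s$. There are no parallel edges, so the squares of these lengths sum to at most $2/s^2$. Hoeffding's inequality gives $|z^TEz|=O(\sqrt t/s)$ except with probability $2e^{-t}$.

Next, $z^TYNz=c^Ty$ for the fixed vector with entries $c_u=z_u(Nz)_u$. By Cauchy–Schwarz, (D1) and (D2),

$$(Nz)_u^2\le\sum_v\frac{w_{uv}^2}{d_ud_v}\le\frac1s .$$

Thus $\|c\|_\infty\le\|c\|_2\le s^{-1/2}$. Since $t\le s$, the bound (5) gives $|z^TYNz|=O(\sqrt t/s)$ except with probability $2e^{-t}$.

Finally, $\sqrt t/s\le\sqrt k\gamma^2$. Apply both bounds with $z$ proportional to $D^{1/2}x$ for each $x\in\mathcal Y_k$, and use (8). The total failure probability of this step is at most $\sum_k4n^ke^{-k\lambda}=O(n^{-9})$. ∎

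### 4.4 Proof of Theorem 1 for polynomially bounded weights

We first prove everything except (2). Apply Lemma 5 with $s=\lceil c_0\lambda r^2\kappa^2/\varepsilon^2\rceil=\widetilde O(1/\varepsilon^2)$, where $c_0$ is a large constant. Output

$$H=F_0+F_1'+\dots+F_r'.$$

For each part, (T3) gives all the estimates $\tilde\ell_u$ in time $\sum_u\widetilde O(\sqrt{m_us})=\widetilde O(\sqrt{mns})$, by Cauchy–Schwarz. The sampling probabilities sum to at most $s\sum_{u\in K}\ell_u/d_u\le ns$. So (T2) lists the sample in time $\widetilde O(\sqrt{mns})$, and with high probability it has $O(ns)$ edges. This proves the bounds on time and size.

Let $C_i$ be the map belonging to $F_i$. By (D3),

$$x^T(L_H-L_G)x=\sum_{i=1}^r(C_ix)^T(L_{F_i'}-L_{F_i})(C_ix).$$

The decomposition is fixed before these samples are drawn. We may therefore apply Lemma 6 to $F_i$ with $\mathcal Y_k=C_i\mathcal X_k$. By (D3), the sum has magnitude $O(r\kappa\gamma)\,x^TL_Gx$ for all $x$, and $O(r\kappa\sqrt k\gamma^2)\,x^TL_Gx$ for $x\in\mathcal X_k$. Since $\gamma\le\varepsilon/(\sqrt{c_0}\,r\kappa)$, the graph $H$ is an $\varepsilon$-spectral sparsifier and satisfies (1).

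### 4.5 Arbitrary weights

The usual reduction contracts much heavier edges [BK96, ST11]. This creates parallel edges, which Lemma 6 does not allow, so we use a variant.

Put $B=n^{10}$. An edge has *class* $j$ if $B^j\le w_e<B^{j+1}$. Let $V_j(u)$ be the component of $u$ in the graph of edges of class at least $j$. A maximum-weight spanning forest has the same components at every threshold, and it can be found in time $\widetilde O(\sqrt{mn})$ [DHHM06]. Binary search in the tree recording how its components merge gives the identity and size of any $V_j(u)$ in time $\widetilde O(1)$.

Call $u$ *active at $j$* if $|V_j(u)|\ge2|V_{j+2}(u)|$. In that case there is an $a\ge1$ such that $j$ or $j+1$ is the largest index $i$ with $|V_i(u)|\ge2^a$. So each vertex is active at no more than $h=2\lceil\log_2n\rceil$ values, and we can list all of them in time $\widetilde O(n)$.

Consider an edge $uv$ of class $j$. If $V_{j+2}(u)=V_{j+2}(v)$, delete it. Otherwise these two sets are disjoint subsets of $V_j(u)=V_j(v)$, so at least one endpoint is active at $j$. If both are, call the edge *regular*. If only $u$ is, put the edge in the *bundle* $(u,j)$. The other endpoints of the edges in this bundle all lie in one component at level $j+2$, namely the one containing more than half of $V_j(u)$.

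Replace each nonempty bundle by one of its edges, with weight within $1\pm\varepsilon^2/10$ of the total weight of the bundle. A bundle $(u,j)$ lies in the array of $u$. By (T2) and (T3), all replacements take time $\sum_u\widetilde O(\sqrt{m_u}/\varepsilon)=\widetilde O(\sqrt{mn}/\varepsilon)$. Call the resulting graph $G'$.

Apart from the estimation error, each deletion or replacement moves one endpoint of an edge $e$ from some $v$ to some $v'$; a deletion turns the edge into a loop. Here $v$ and $v'$ are joined by a path of fewer than $n$ edges, each of weight above $Bw_e$. Cauchy–Schwarz along this path gives

$$w_e(x_v-x_{v'})^2\le(n/B)\,x^TL_Gx .$$

The vector with entries $\sqrt{w_{uv}}(x_u-x_v)$ therefore moves by at most $\sqrt{n^3/B}$ times its length. Since $\varepsilon^2\ge1/n$, it follows that $x^TL_{G'}x=(1\pm\varepsilon^2/5)\,x^TL_Gx$ for all $x$.

It remains to sparsify the regular edges. Form a graph $G^*$ with $h$ copies of each vertex $u$, and reserve one copy $u^{(j)}$ for each $j$ at which $u$ is active. Each edge $uv$ gives $h^2$ edges between copies. All of them have weight zero, except that a regular edge of class $j$ gives $u^{(j)}v^{(j)}$ the weight $w_{uv}/B^j\in[1,B)$. Then $G^*$ has $\widetilde O(n)$ vertices, $\widetilde O(m)$ edges and no parallel edges. An array query to it costs $\widetilde O(1)$.

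Lift $x$ to $x^*$ by giving $u^{(j)}$ the value $B^{j/2}x_u$ and unused copies the value zero. The energy of $x^*$ on a positive-weight edge of $G^*$ equals the energy of $x$ on the corresponding regular edge. Apply Section 4.4 to $G^*$, with parameter $\varepsilon/2$ and the lifted sets. Apply the resulting reweighting factors to the regular edges of $G$, and add the bundle edges. This gives a reweighted subgraph of $G$ that is an $\varepsilon$-spectral sparsifier and satisfies (1).

### 4.6 The pseudoinverse and applications

We pass from (1) to (2) by a second-order expansion, as in [CGP+18]. Run the algorithm with parameter $\varepsilon/2$, and take $\mathcal X_k\cup L_G^+\mathcal X_k$ as the set of index $2k$. Put $\Delta=L_H-L_G$. Since $L_H$ and $L_G$ have the same kernel,

$$L_H^+-L_G^+=-L_G^+\Delta L_G^++L_G^+\Delta L_H^+\Delta L_G^+ .$$

The sparsifier property gives $0\preceq\Delta L_H^+\Delta\preceq(\varepsilon^2/2)L_G$. Evaluate the identity on $x\in\mathcal X_k$, and apply (1) to the vector $L_G^+x$. The relative error is at most $\sqrt{2k}\,\varepsilon^2/4+\varepsilon^2/2\le\sqrt k\,\varepsilon^2$. Taking $m=\binom n2$ covers the matrix model and completes the proof of Theorem 1. ∎

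*Proof of Theorem 3.* For the resistances, use (2) with $\mathcal X_2=\{\chi_u-\chi_v\}_{u,v}$ and $\varepsilon^2=\delta/2$.

For the other claims, run Theorem 1 with parameter $\varepsilon/4$. Let $W_T$ be the space of vectors supported on $T$ with sum zero. On $W_T$, the quadratic forms of $L_G^+$ and $\mathrm{Sc}(G,T)^+$ coincide, and likewise for $H$. Choose a $1/4$-net of the unit sphere of $W_T$ in the norm defined by $L_G^+$, of size at most $9^{|T|}$.

Let $\mathcal X_{3t}$ contain these nets for all $T$ of size $t$. Let it also contain an indicator vector of each cut of weight at most $t$ times the minimum. There are at most $n^{2t}$ such cuts [KS96], so $|\mathcal X_{3t}|\le n^{3t}$. Claim 2 follows from (1) with $t=\lceil\alpha\rceil$.

The maximum magnitude of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. By (2), the two pseudoinverses therefore agree on $W_T$ within $1\pm\varepsilon^2\sqrt{|T|}/4$. If $\varepsilon^2\sqrt{|T|}\le1$, inverting gives claim 1. Otherwise claim 1 follows from the sparsifier property. ∎

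## 5 Quantum algorithm for specified resistances

We prove the upper bound in Theorem 4. For $q\ge n$ use Theorem 3, and for $q/\delta\ge m$ read the graph. Otherwise put $\theta=m\delta/q>1$.

A *block-encoding* of a matrix is a unitary that has the matrix as a designated block. We use the following facts from Gilyén, Su, Low and Wiebe [GSLW19].

- Block-encodings can be multiplied and linearly combined. The normalizing factors multiply and add, respectively.
- If $\|A\|\le1$ and $\alpha\geq1$, then $\widetilde O(\alpha)$ calls to a block-encoding of $A/\alpha$ give one of $A/2$.
- If $I/2\preceq M\preceq I$, then $\widetilde O(1)$ calls to a block-encoding of $M/2$ give one of $M^{-1}/8$.

The errors can be made smaller than any fixed inverse polynomial in $n$ at polylogarithmic cost. This suffices because $\delta\ge1/m$. A known matrix of norm at most one can be block-encoded without queries.

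Apply Lemma 5 with $s=\Theta(\log n)$. Use (T1) to obtain $\widetilde L$ with $L_G\preceq\widetilde L\preceq2L_G$. These steps take $\widetilde O(\sqrt{mn})$ queries.

From each $F_i$ with $i\ge1$, move to $F_0$ every edge $uv$ that has $w_{uv}>\theta d_u/m_u$ at one of its endpoints $u$. By (D2) there are at most $\sum_um_u/\theta\le2q/\delta$ such edges per part. Finding them takes $\widetilde O(\sqrt{mq/\delta})$ queries. For what remains of $F_i$, define

$$P_i|u\rangle=\sum_{v:\,uv\in F_i}\sqrt{w_{uv}/d_u}\;|u,v\rangle .$$

The columns of $P_i$ are orthogonal and have norm at most one.

We can block-encode $P_i/\sqrt\theta$ with $O(\log n)$ queries. Given $u$, prepare the uniform superposition over its $m_u$ array positions and query the entry. If the edge lies in $F_i$, set a flag with amplitude $\sqrt{w_{uv}m_u/(\theta d_u)}\le1$. Uncompute the weight, and erase the position by a reversible binary search for $v$. This is the only use of sortedness. Consequently $P_i/2$ can be block-encoded with $\widetilde O(\sqrt\theta)$ queries.

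Let $S$ swap the two vertex registers, and let $D_i$ be the diagonal matrix belonging to $F_i$. Comparing entries shows that

$$L_{F_i}=D_i^{1/2}P_i^T(I-S)P_iD_i^{1/2}.$$

By (D3) we also have $L_{F_i}=C_i^TL_{F_i}C_i$. Write $\Gamma=(\widetilde L^+)^{1/2}$, let $\Pi$ project onto the kernel of $\widetilde L$, and put $J_i=D_i^{1/2}C_i\Gamma$. Then

$$M:=\Pi+\Gamma L_G\Gamma=(\Pi+\Gamma L_{F_0}\Gamma)+\sum_{i=1}^rJ_i^TP_i^T(I-S)P_iJ_i .$$

The first summand is known and has norm at most one. Each $J_i$ is known, and $\|J_i\|^2\le\kappa$ by (D3). This gives a block-encoding of $M/O(r\kappa)$. Since $I/2\preceq M\preceq I$, we obtain a block-encoding of $M^{-1}/8$ with $\widetilde O(\sqrt\theta)$ queries.

The components of $G$ are known from $\widetilde L$. For $u,v$ in the same component, $R_{uv}=y^TM^{-1}y$ with the known vector $y=\Gamma(\chi_u-\chi_v)$. Moreover $R_{uv}/\|y\|^2\in[1,2]$. Amplitude estimation [BHMT02] on a Hadamard test estimates this ratio to additive error $\delta$ with $\widetilde O(1/\delta)$ calls and failure probability $n^{-10}$. All $q$ pairs together take $\widetilde O(q\sqrt\theta/\delta)=\widetilde O(\sqrt{mq/\delta})$ queries. ∎

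## 6 Lower bounds

In each construction the underlying graph is fixed and known, and its arrays are sorted. Only a set $Z$ of *marked* edges is hidden, and the weight of an edge is determined by whether it is marked. A query of either kind thus concerns at most one edge. Unused vertices are isolated. We use the following averaged form of the adversary method of Ambainis [Amb02].

**Lemma 7.** *Let $(Z,Z')$ be a random pair of edge sets with the same distribution as $(Z',Z)$. Suppose that, given $Z$, each edge of $Z$ is absent from $Z'$ with probability at most $a$, and each edge outside $Z$ is present in $Z'$ with probability at most $a'$. If the output distributions of a $Q$-query algorithm on $Z$ and $Z'$ have expected total variation distance at least $\beta$, then $Q\ge\beta^2/(8\sqrt{aa'})$.*

*Proof.* Defer all measurements, and let $\psi_Z$ be the state on input $Z$. Before a given query, let $\alpha_{Z,e}$ be the norm of the component that queries edge $e$. The query changes $\langle\psi_Z|\psi_{Z'}\rangle$ by at most $2\sum_{e\in Z\triangle Z'}\alpha_{Z,e}\alpha_{Z',e}$. By symmetry and Cauchy–Schwarz, the expectation of this is at most

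$$4\Big(\mathbb E\sum_{e\in Z\setminus Z'}\alpha_{Z,e}^2\Big)^{1/2}\Big(\mathbb E\sum_{e\in Z\setminus Z'}\alpha_{Z',e}^2\Big)^{1/2}\le4\sqrt{aa'} .$$

Initially the inner product is $1$. States whose output distributions are at distance $\tau$ have overlap at most $1-\tau^2/2$. So the final expected overlap is at most $1-\beta^2/2$. ∎

### 6.1 Proof of Theorem 2

Put

$$s_0=\min\Big\{\frac m{48n},\ \frac1{(112\delta)^2},\ \frac{\sqrt k}{112\delta}\Big\}\ge1 .$$

It suffices to prove the bound $\Omega(\sqrt{mns_0})$. Replace $k$ by $\min\{k,\lfloor s_0\rfloor\}$, which only weakens the hypothesis, and set $s=k\lfloor s_0/k\rfloor\ge s_0/2$. Then $s\le\sqrt k/(112\delta)$. This is immediate if $k$ was unchanged, and otherwise it follows from $s=k\le(112\delta)^{-2}$.

Let $b=\lfloor m/(ns)\rfloor\ge48$ and $d=sb=\Theta(m/n)$. Take $\lfloor n/(2d)\rfloor$ disjoint copies of $K_{d,d}$. They have at most $m$ edges and $n_0=\Theta(n)$ left vertices. Divide the edges at each left vertex into $s$ blocks of size $b$, and divide these blocks into groups of $k$. Mark one uniformly random edge in each block, independently. Marked edges have weight $1$ and the others have weight $1/d$.

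Every left degree is at most $2s$. Given that an edge is marked, its right endpoint has expected degree at most $s+2\le3s$. Call a marked edge *good* if that degree is at most $12s$. By Markov's inequality, a group has at least $3k/4$ good edges in expectation.

From the output $H$, form the list $\Lambda$ of all edges $uv$ of the underlying graph, with $u$ on the left, such that in $H$ the edge has weight at least $1/2$ and $u$ has degree at most $4s$. Always $|\Lambda|\le8sn_0$. We show that $\Lambda$ contains many marked edges.

Fix $Z$ and a group at $u$ with good edges $uv_1,\dots,uv_j$. Consider $\chi_u$ together with the vectors

$$x_\sigma=\sqrt k\,\chi_u+\sum_{i\le j}\sigma_i\chi_{v_i},\qquad\sigma\in\{\pm1\}^j .$$

These are at most $2^k+1\le3^k$ vectors, and $x_\sigma^TL_Gx_\sigma\le2(2ks+12ks)=28ks$. With probability at least $2/3$, the graph $H$ preserves all of them. In that event $u$ has degree at most $4s$ in $H$. With $\Delta=L_H-L_G$ and a suitable $\sigma$, we also have

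$$4\sqrt k\sum_{i\le j}|\Delta_{uv_i}|=x_\sigma^T\Delta x_\sigma-x_{-\sigma}^T\Delta x_{-\sigma}\le56\,\delta ks .$$

Hence $\sum_i|\Delta_{uv_i}|\le k/8$, so all but at most $k/4$ of the good edges lie in $\Lambda$. Averaging over $Z$, the expected number of marked edges of the group in $\Lambda$ is at least $\frac23\cdot\frac k2=k/3$.

Obtain $Z'$ from $Z$ by resampling one uniformly random block, and let $e$ be the edge of $Z$ in that block. On input $Z$ we have $e\in\Lambda$ with probability at least $1/3$. The edge $e$ is uniform among all $n_0d$ edges and independent of $Z'$. So on input $Z'$ we have $e\in\Lambda$ with probability at most $8/b\le1/6$. Lemma 7 applies with $\beta=1/6$, $a=1/(n_0s)$ and $a'=1/(n_0d)$. It gives $Q=\Omega(n\sqrt{sd})=\Omega(\sqrt{mns_0})$. ∎

### 6.2 The lower bound in Theorem 4

Put $d=\lfloor m/(2n)\rfloor$ and $\eta=n^{-10}$. We use the weights $\eta$, $1$ and $1/\eta$, which lie in $[1,n^{20}]$ after scaling. Among the edges that can be marked, the marked ones have weight $1$ and the others have weight $\eta$.

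**The term $\sqrt{m\min\{q,n\}/\delta}$.** We embed $q$ instances of counting, in the spirit of [NW99]. We may assume $q\le n/4$. Take a $d$-regular bipartite graph with $n_0=q\lfloor n/(2q)\rfloor$ vertices on each side. Divide the left side into $q$ equal groups, each incident to $h=n_0d/q=\Theta(m/q)$ edges. Add a path through each group and a path through the right side, all with weight $1/\eta$. The graph has at most $m$ edges.

Let $t=\lfloor\min\{h/2,1/(10\delta)\}\rfloor$. Independently for each group $i$, choose $t_i$ uniformly from $\{t,t+1\}$ and mark $t_i$ random edges among its $h$ bipartite edges. Let $R_i$ be the resistance between a fixed vertex of the group and a fixed right vertex. Then

$$\frac1{t_i+\eta h}\le R_i\le\frac1{t_i}+\eta n .$$

The first inequality follows by contracting the paths. The second follows by sending equal flow through the marked edges of the group. So $R_i=(1\pm n^{-7})/t_i$, and a $(1\pm\delta)$-estimate determines $t_i$.

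To obtain $Z'$, choose a random group. If $t_i=t$, mark a random further edge, and otherwise unmark a random marked edge. The pair $(Z,Z')$ has a symmetric distribution. Lemma 7 applies with $\beta=1/3$, $a=1/(qt)$ and $a'=2/(qh)$. It gives

$$Q=\Omega(q\sqrt{th})=\Omega\big(\min\{m,\sqrt{mq/\delta}\}\big).$$

**The term $\sqrt{mn}$, already for one pair.** We adapt the edge switches in the connectivity lower bound of Dürr, Heiligman, Høyer and Mhalla [DHHM06]. Take a chain of $g=\lfloor(n-2)/(d+2)\rfloor$ cells. Cell $j$ has $d$ inner vertices, two entrances $p_{j-1},p'_{j-1}$ and two exits $p_j,p'_j$. It contains all edges on these vertices, except the one joining the entrances and the one joining the exits. There are at most $n(d+6)/2\le m$ edges in total.

Independently in each cell, mark a uniformly random pair of vertex-disjoint paths that lead from the entrances to the exits and together cover the inner vertices. Each cell then has $d+2$ marked edges. If marked edges connect $p_0$ to $p_g$, the resistance between these vertices is at most $n$. Otherwise a cut of weight at most $\eta n^2$ separates them, and the resistance is at least $n^8$.

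To obtain $Z'$, choose a random cell and two independent uniformly random marked edges $xx^+$ and $yy^+$ in it, oriented along their paths. If they lie on different paths, replace them by $xy^+$ and $yx^+$. Otherwise do nothing. A switch and its inverse are equally likely, so $(Z,Z')$ has a symmetric distribution.

The length of the first path is uniform in $\{1,\dots,d+1\}$. Hence a switch occurs with probability

$$\frac1{d+1}\sum_{i=1}^{d+1}\frac{2i(d+2-i)}{(d+2)^2}=\frac{d+3}{3(d+2)}\ge\frac13 .$$

Every switch exchanges the exits of the two paths, so it changes whether $p_0$ is connected to $p_g$ by marked edges. We may therefore take $\beta=1/9$.

A given marked edge is removed with probability at most $a=2/(g(d+2))$. A given unmarked edge $xz$ is created only if the chosen edges are the one leaving $x$ and the one entering $z$, or the one leaving $z$ and the one entering $x$. So we may take $a'=4/(g(d+2)^2)$. Lemma 7 gives $Q=\Omega(gd^{3/2})=\Omega(\sqrt{mn})$. Together with the first construction, this proves Theorem 4. ∎
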